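\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\hs}{\hat s}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Price of Sharp Inference on Selected Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once the most promising of $K$ subgroups has been picked from the data, simultaneous confidence intervals overcover its effect. This motivates sharp intervals, whose coverage equals the nominal level. We determine how long an interval must be when equality is required at every configuration of the effects. We consider Gaussian estimates with known variances of comparable size that are independent or share a control. We show that exact intervals, exact one-sided bounds and median-unbiased estimates exist with expected length or error $O(\sqrt{\log K}\,\log\log K)$, uniformly in the effects. For independent estimates with equal variances and large $K$, we prove that no exact procedure has smaller order. In that model, exact sharpness therefore costs a factor of order $\log\log K$ over Bonferroni's interval. The upper bound extends in probability, with an explicit coverage error, to debiased estimators that have a Gaussian approximation of this form. One exponentially small term in our procedure is obtained nonconstructively.
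\end{abstract}

\section{Introduction}

\subsection{Motivation and our contribution}

The subgroup with the largest estimated treatment effect usually looks better than it is. Simultaneous inference protects against this selection bias, but it typically covers the selected effect more often than required. Guo and He (2021) for randomized trials, and Guo, Wei, Wu and Wang (2021) for high-dimensional observational studies, proposed bootstrap bounds that are \emph{sharp}: their coverage converges to the nominal level. Sharpness is their main argument against simultaneous inference, and the second paper lets the number $K$ of subgroups grow.

These guarantees require each subgroup to be either exactly tied with the best or many standard errors below it. An analyst cannot verify this, and near ties are a main source of selection bias. We therefore ask for sharpness at \emph{every} configuration of effects. How precise can such inference be when $K$ is large? Does it improve on simultaneous inference? We answer in the Gaussian model that underlies the asymptotic theory.

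First, for independent or shared-control estimates with comparable known variances, we obtain uniformly sharp bounds with expected error $O(\sqrt{\log K}\,\log\log K)$ (Theorem~\ref{thm:upper}). They use neither sample splitting nor randomization.

Second, for independent estimates with equal variances, we prove a matching lower bound over all confidence sets, including randomized and non-equivariant ones (Theorem~\ref{thm:lower}). Bonferroni's interval has length of order $\sqrt{\log K}$. So with many subgroups and no heterogeneity, every uniformly sharp interval is longer on average than the conservative interval it was meant to replace, by a factor that diverges. The order of the smallest possible factor is $\log\log K$.

\subsection{Related literature}

Our work is closest to conditional selective inference (Lee et al., 2016; Andrews, Kitagawa and McCloskey, 2024), whose truncated normal pivot is our starting point. The resulting intervals are uniformly sharp but have infinite expected length (Kivaranovic and Leeb, 2021). For independent estimates, Hoff and Tokdar (2025) show that this is true of every procedure whose coverage is constant given the winner. Their argument uses completeness within one selection event and does not apply to coverage averaged over the selection. The hybrid interval of Andrews et al.\ (2024) has bounded length but only approximately constant coverage. Bakshi et al.\ (2026) obtain conditional guarantees by randomizing the selection itself.

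A second line of work requires only that coverage be at least nominal (Fuentes, Casella and Wells, 2018; Zrnic and Fithian, 2024; Shi and Barber, 2026). Theorem~\ref{thm:lower} shows that, for large $K$, no refinement that keeps the simultaneous order of length can remove overcoverage entirely.

Our proofs borrow several general ideas. Complex analysis was brought to the study of similar tests by Linnik (1968). Solving a linear equation by proving a dual inequality is the standard route from observability to controllability (Dolecki and Russell, 1977). The lower bound uses the length identity of Pratt (1961), signed priors as in Cai and Low (2011), and a continuation argument suggested by the uncertainty principle of Hardy (1933).

\section{Model setup and challenges}\label{sec:model}

We observe estimates $X\sim N(\beta,\Sigma)$ of the subgroup effects $\beta\in\R^K$, where $K\ge3$. The selected subgroup is $\hs=\arg\max_jX_j$. A confidence set $\mathcal C$ is \emph{uniformly sharp at level} $\gamma$ if
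\begin{equation}\label{eq:sharp}
\PP_\beta(\beta_{\hs}\in\mathcal C)=\gamma\qquad\text{for every }\beta\in\R^K.
\end{equation}
A lower bound $L$ corresponds to $\mathcal C=[L,\infty)$.

\begin{assumption}\label{ass}
The covariance is known and equals $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)+\rho\mathbf 1\mathbf 1'$, where $1\le\sigma_j^2\le\kappa$ and $0\le\rho\le\kappa$.
\end{assumption}

The case $\rho=0$ describes non-overlapping subgroups analyzed separately. The case $\rho>0$ describes treatment arms compared with a shared control.

It is convenient to put $V=\Sigma\operatorname{diag}(\sigma_j^{-2})$ and $Y=V^{-1}X$. Since $X-Y$ is a multiple of $\mathbf 1$, the two vectors have the same ranking and gaps, and $Y=X$ if $\rho=0$. Let $p_\beta$ be the density of $Y$, extended to an entire function. Let $M_j=M_j(x)=\max_{l\ne j}x_l$, and write $(x_{-j},z)$ for $x$ with its $j$th entry replaced by $z$. Define
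\[
a_j=\frac{\Sigma_{jj}}{\sigma_j^4}\in[1/\kappa,2\kappa],\qquad
y_j(x_{-j},t)=\frac{\{V(x_{-j},M_j)\}_j-t}{\sigma_j^2},\qquad
E_y(w)=e^{-yw-a_jw^2/2}.
\]
Expanding the Gaussian exponent gives, for complex $w$,
\begin{equation}\label{eq:factor}
p_\beta(x_{-j},M_j+w)=p_\beta(x_{-j},M_j)\,E_y(w),\qquad y=y_j(x_{-j},\beta_j).
\end{equation}
Suppressing the index $j$, set
\[
J(y)=\int_0^\infty E_y(w)\,dw,\qquad q_y(w)=\frac{E_y(w)}{J(y)}\quad(w>0),\qquad H(w,y)=\int_0^wq_y .
\]
Let $X_{(1)}>X_{(2)}>\cdots$ be the ordered estimates. Put $G=X_{(1)}-X_{(2)}$ and $\hat y=y_{\hs}(Y_{-\hs},\beta_{\hs})$. By \eqref{eq:factor}, $G$ has density $q_{\hat y}$ given $(\hs,Y_{-\hs})$, so $H(G,\hat y)$ is conditionally uniform. On the event $\hs=j$,
\begin{equation}\label{eq:link}
X_j-t=\sigma_j^2\{y_j(Y_{-j},t)+a_jG\}\qquad\text{for all }t.
\end{equation}

\begin{example}[The conditional bound]
The usual conditional bound solves $H(G,y)=\gamma$ and converts $y$ to $t$ by \eqref{eq:link}. For small $G$ the solution has order $1/G$. Since $G$ has positive density at zero, the expected error is infinite. To shorten the bound we must lower the conditional coverage at large $y$. To keep \eqref{eq:sharp}, the loss must be repaid exactly, at every $\beta$, when other subgroups win.
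\end{example}

\begin{remark}[The maximal effect]
A lower bound for $\beta_{\hs}$ is also valid for $\max_j\beta_j$. We do not seek sharpness for that target, because Hirano and Porter (2012) rule out quantile-unbiased estimation of such nondifferentiable functionals.
\end{remark}

\textit{Notation.} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $\ii$ for the imaginary unit, $e_j$ for the $j$th unit vector, $x_\pm=\max(\pm x,0)$, and $R_j=\{x\in\R^K:x_j>M_j\}$. For a set, $|\cdot|$ denotes Lebesgue measure.

\section{Methodology}\label{sec:method}

Fix $\epsilon\in(0,1/2]$ and a level $\gamma\in[\epsilon,1-\epsilon]$. For a large integer $C_0$, put
\[
N=C_0K^4,\quad \ell=\log N,\quad h=N^{-2},\quad \lambda=\ell^4,\quad T=\ell^6,
\]
\[
f(\zeta)=(1-\ell^{-1})\exp(-N^2e^{-\lambda\zeta}),\qquad
\nu(u)=\tfrac{\ii}{2}\operatorname{sgn}(u)\,(1-T|u|)_+^3 .
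\]

\begin{description}
\item[Step 1.] Find the winner $j=\hs$, its lead $G$, and the second gap $\Delta=X_{(2)}-X_{(3)}$.
\item[Step 2.] Form the real-valued calibration terms
\begin{align*}
D_1(y)&=\int_\R E_y(\ii u)\,f(\Delta+\ii u/2)\,\nu(u)\,du,\\
D_2(y)&=(1-e^{-hy})^N\Big\{\int_0^1E_y(w)\,dw-D_1(y)\Big\},\\
D_3(y)&=\Re\int_{2h}^\infty\!\!\int_\R E_y(w+\ii u)\,g_j(Y_{-j},w,u)\,e^{-2\kappa u^2}du\,dw .
\end{align*}
The functions $g_j$ come from Lemma~\ref{lem:exact}. They do not depend on $\beta$, and $|g_j|\le e^{-N}$.
\item[Step 3.] Put $b=1-(D_1+D_2-D_3)/J$ and solve $H(G,y^*)=\gamma\,b(y^*)$.
\item[Step 4.] Report $L_\gamma=X_j-\sigma_j^2(y^*+a_jG)$.
\end{description}

The function $b$ depends on the data only through $(\hs,Y_{-\hs})$, and $\gamma b(\hat y)$ is the conditional coverage. Each calibration term has its own role.

First, $D_1$ exchanges coverage between the two leading subgroups. It reduces $b$ to about $1/\ell$ once $y\gg T$, unless the third subgroup is very close behind. Cauchy's theorem shows that the exchange is almost exactly balanced.

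Second, $D_2$ removes the remaining coverage once $y$ exceeds a power of $K$. The expected error is governed by $\sqrt{\log K}\int_1^\infty b(y)\,dy/y$. The range $y\le T$ contributes $O(\log\log K)$ to this integral, and the rest typically contributes $O(1)$.

Third, $D_3$ cancels the coverage error left by $D_1$ and $D_2$, at all $\beta$ at once. The main work is to show that this is possible with $N$ polynomial in $K$.

\section{Theoretical investigation and a comparison}

\subsection{Uniformly sharp inference}

Write $r_K=\sqrt{\log K}\,\log\log K$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there are constants $C_0$ and $C$, depending only on $(\epsilon,\kappa)$, such that the following holds for all $K\ge3$. The bounds $L_\gamma$, $\gamma\in[\epsilon,1-\epsilon]$, are well defined almost surely and decrease in $\gamma$. For every $\beta\in\R^K$,
\[
\PP_\beta(L_\gamma\le\beta_{\hs})=\PP_\beta(L_\gamma<\beta_{\hs})=\gamma,
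\qquad \E_\beta|L_\gamma-\beta_{\hs}|\le Cr_K .
\]
\end{theorem}

The proof is in Supplement~A. In particular, $L_{1/2}$ is exactly median-unbiased for $\beta_{\hs}$. With $\epsilon=\alpha/2$, the interval $[L_{1-\alpha/2},L_{\alpha/2}]$ is uniformly sharp at level $1-\alpha$ and has expected length at most $2Cr_K$.

In an observational study the estimates are only approximately Gaussian. The next result, proved in Supplement~C, needs no separation among the effects.

\begin{corollary}[Debiased estimators]\label{cor:obs}
Let $\hat b$ estimate $\beta$, and let $\hs=\arg\max_j\hat b_j$. Let $\xi\sim N(0,\Sigma)$, and let $\hat\Sigma$ be a countably valued estimate independent of $(\hat b,\xi)$. Suppose that $\Sigma$ and $\hat\Sigma$ have the form in Assumption~\ref{ass}. Suppose also that, for a known $\delta>0$ and with probability at least $1-\delta'$,
\[
\|\sqrt n(\hat b-\beta)-\xi\|_\infty\le\delta,\qquad \max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\delta .
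\]
Draw an independent $\zeta\sim N(0,I_K)$, and let $\sqrt n\hat L$ be the bound $L_\gamma$ computed from $\sqrt n\hat b+\sqrt\delta\zeta$ and $\hat\Sigma$. Put $\eta=\sqrt{K\delta}+\delta'$. Then, with $C=C(\epsilon,\kappa)$ and for all $x>0$,
\[
|\PP(\hat L\le\beta_{\hs})-\gamma|\le C\eta,\qquad
\PP\big(|\hat L-\beta_{\hs}|>x\,r_K/\sqrt n\big)\le C(x^{-1}+\eta).
\]
\end{corollary}

A Gaussian term plus a small remainder is the usual expansion of the debiased Lasso (van de Geer et al., 2014). Fitting it separately in non-overlapping subgroups gives a diagonal $\Sigma$.

\subsection{A matching lower bound}

We now allow any confidence set, possibly randomized, for which $\PP(t\in\mathcal C\mid X=x)$ is jointly measurable in $(x,t)$.

\begin{theorem}\label{thm:lower}
Let $\Sigma=I_K$ and $\gamma\in(0,1)$. There are $c>0$ and $K_0$, depending only on $\gamma$, such that for $K\ge K_0$ every $\mathcal C$ satisfying \eqref{eq:sharp} has
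\[
\E_{\beta=0}\,|\mathcal C\cap(-\infty,0)|\ge c\,r_K .
\]
In particular, every uniformly sharp lower bound has $\E_{\beta=0}(\beta_{\hs}-L)_+\ge c\,r_K$.
\end{theorem}

The proof is in Supplement~B. The two theorems together determine the minimax rate.

\begin{corollary}[The price of sharpness]
For $\Sigma=I_K$ and fixed $\gamma\in(0,1)$, as $K\to\infty$,
\[
\inf_{\mathcal C}\sup_\beta\E_\beta|\mathcal C|\;\asymp\;\inf_L\sup_\beta\E_\beta|L-\beta_{\hs}|\;\asymp\;\sqrt{\log K}\,\log\log K,
\]
where the infima are over intervals and lower bounds that are uniformly sharp at level $\gamma$.
\end{corollary}

\subsection{Comparison with simultaneous and conditional inference}

For $\Sigma=I_K$, the three approaches compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Interval & Coverage & Worst-case expected length\\
\hline
Bonferroni & at least $\gamma$ & order $\sqrt{\log K}$\\
Best uniformly sharp & exactly $\gamma$ & order $\sqrt{\log K}\,\log\log K$\\
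Any conditionally exact & exactly $\gamma$ given $\hs$ & infinite (Hoff and Tokdar, 2025)\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} concerns exact equality in \eqref{eq:sharp}. If a coverage error $\delta$ is tolerated, the hybrid interval already has length $O(\sqrt{\log(K/\delta)})$. Our procedure is explicit except for $D_3$. Omitting $D_3$ preserves the error bound of Theorem~\ref{thm:upper} and changes the coverage by at most $Ce^{-N}$, as \eqref{eq:D3} below shows. The constants are large, and we do not propose the procedure as a practical default.

\section{Conclusion}

For independent Gaussian estimates with equal variances, exact coverage of the selected subgroup effect costs a factor of order $\log\log K$ relative to simultaneous inference. The upper bound also holds with comparable unequal variances and with a shared control. General covariance matrices, including those produced by overlapping subgroups, are not covered by our proofs. The optimal rate for them remains open.

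\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:upper}}

Constants $c,C$ depend only on $(\epsilon,\kappa)$. They do not depend on $C_0$ until the last line of the proof, and $C_0$ is taken large enough throughout.

We use two standard facts (see Ransford, 1995, Chapter 2). The first is the Phragm\'en--Lindel\"of principle. A subharmonic function on a sector of opening less than $\pi/2$ is nonpositive if it is nonpositive on the boundary and bounded above by a multiple of $1+|w|^2$. The same holds on a strip for a function that is bounded above. The second is that sums of functions with subharmonic logarithm have subharmonic logarithm. Hence $\log\int_{[0,1]^K}|F(z+v)|\,dv$ is plurisubharmonic for entire $F$.

\subsection{A maximum principle with polynomial dependence on $K$}

Put $d_j(x)=(M_j(x)+3-x_j)_+$. The next lemma controls a function in all complex directions, given control in direction $j$ only where $j$ wins.

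\begin{lemma}\label{lem:PL}
Let $\psi$ be plurisubharmonic on $\mathbb C^K$, with $\sup_{x,u\in\R^K}\psi(x+\ii u)/(1+|u|^2)<\infty$. Suppose that $\psi\le0$ on $\R^K$, and that $\psi(x+\ii te_j)\le t^2$ for real $t$ whenever $d_j(x)=0$. Then, for an absolute constant $C$,
\[
\psi(x+\ii u)\le CK^2\Big\{1+K|u|^2+\sum_jd_j(x)|u_j|\Big\}.
\]
\end{lemma}

\begin{proof}
Let $B\ge1$ be the least number such that
\begin{equation}\label{eq:diag}
\psi(x_{-j},M_j+3-w)\le B(1+|w|^2)\qquad\text{when }\arg w=\pm\pi/4,
\end{equation}
for all $j$ and all real $x_{-j}$. The growth assumption makes $B$ finite. We bound $\psi$ everywhere in terms of $B$, and then use that bound to improve \eqref{eq:diag}.

\emph{One complex coordinate.} The left side of \eqref{eq:diag} is at most $0$ for $w>0$ and at most $|w|^2$ for imaginary $w$. Compare it with $B(1+\operatorname{Im}w^2)$ on $0<\arg w<\pi/4$, and with $B(1+\operatorname{Im}w^2)-\Re w^2$ on $\pi/4<\arg w<\pi/2$. Treat the conjugate sectors in the same way. Phragm\'en--Lindel\"of gives
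\begin{equation}\label{eq:one}
\psi(x+\ii te_j)\le B+t^2+2Bd_j(x)|t|\qquad\text{for all }x,t,j.
\end{equation}

\emph{All coordinates.} Fix $x$ and put
\[
m(v)=\sup_{x'\in\R^K}\{\psi(x'+\ii v)-2B|x'-x|^2+2B|v|^2\}.
\]
The expression in braces is $\psi(z)-2B\Re\sum_l(z_l-x_l)^2$ at $z=x'+\ii v$, so it is plurisubharmonic. The strip principle, applied along $\zeta\mapsto x'+\ii v_0+\zeta(v_1-v_0)$, shows that $m$ is convex. Since $d_j$ is $2$-Lipschitz, \eqref{eq:one} gives $m(te_j)\le B\{1+5t^2+2d_j(x)|t|\}$. Writing $u$ as the average of the vectors $Ku_je_j$, we obtain
\begin{equation}\label{eq:all}
\psi(x+\ii u)\le m(u)\le B\Big\{1+5K|u|^2+2\sum_jd_j(x)|u_j|\Big\}.
\end{equation}

\emph{Improving $B$.} Fix $j$, $x_{-j}$ and $w_0$ with $\arg w_0=\pi/4$. The other sign follows by conjugation. Let $0<\delta\le0.1$ and $\vartheta=\pi/2-\delta$. On the sector $0\le\arg w\le\vartheta$, put $\tau=\delta e^{-\ii\vartheta}w$, so that $\Re\tau\ge0$. Let $\tau_0$ be its value at $w_0$. With $c_l=M_j-x_l\ge0$, define
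\[
g(\tau)=9\,\frac{(\tau-\tau_0)(\tau-\bar\tau_0)}{(\tau+|\tau_0|)^2},\qquad
z_j(w)=M_j+3-w,\qquad z_l(w)=x_l-\frac{g(\tau)\tau^2}{c_l+\tau}\quad(l\ne j).
\]
We have $|g|\le18$, and $g(\tau)\ge9\sin^2(\pi/8-\delta/2)\ge1$ for $\tau>0$. The map $z(w)$ is holomorphic in the sector, continuous on its closure, and of linear growth. At $w_0$ it equals the point in \eqref{eq:diag}.

On the ray $\arg w=\vartheta$ we have $\tau=\delta|w|$. For $l\ne j$, $z_l$ is then real and at most $x_l-(\tau-c_l)=M_j-\tau$. Also $\Re z_j\ge M_j+3-\tau$. Thus $d_j(\Re z)=0$, and $\psi(z(w))\le|w|^2$.

On the ray $w>0$, $z_j$ is real, and for $l\ne j$,
\[
|z_l-x_l|\le18\delta w,\qquad c_l|z_l-x_l|\le18\delta^2w^2,\qquad d_l(\Re z)\le c_l+6+36\delta w .
\]
So \eqref{eq:all} gives $\psi(z(w))\le B(1.1+C_1K^2\delta^2w^2)$, with an absolute constant $C_1\ge5$.

The opening $\vartheta$ is less than $\pi/2$. Hence $\psi(z(w))$ lies below the harmonic function
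\[
1.1B\Big(1-\frac{\arg w}{\vartheta}\Big)+|w|^2\,\frac{C_1BK^2\delta^2\sin(2\vartheta-2\arg w)+\sin(2\arg w)}{\sin2\vartheta}.
\]
As $\sin2\vartheta\ge\delta$, its value at $w_0$ is at most $0.55B+(C_1BK^2\delta+\delta^{-1})|w_0|^2$. Choose $\delta=1/(2C_1K^2)$. Minimality of $B$ gives $B\le0.55B+2C_1K^2$, so $B\le5C_1K^2$. Substitute this in \eqref{eq:all}.
\end{proof}

\subsection{The exact calibration}

Let $\mathcal F$ be the complex linear span of the densities $p_\beta$. For $u\in\R^K$, let $\Omega_u$ be the set of $x\in\R^K$ such that $x_j\ge\max_lx_l-4$ whenever $u_j\ne0$. Define
\[
\|F\|_*=\sup_{\|u\|_\infty\le4}\int_{\Omega_u}|F(x+\ii u)|\,dx,\qquad
\|F\|_\circ=\sum_j\int_{x_j\ge M_j+2h}\int_\R|F(x+\ii te_j)|e^{-2\kappa t^2}dt\,dx .
\]
Both are finite on $\mathcal F$. Indeed $|p_\beta(x+\ii u)|=p_\beta(x)e^{u'Qu/2}$, where the precision matrix $Q$ of $Y$ has $Q_{jj}=a_j\le2\kappa$.

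Write $\nabla_tg(w)=g(w)-g(w+t)$. For entire $g$ and $0<Nt\le1$, Cauchy's estimate and the sub-mean inequality on unit discs give
\begin{equation}\label{eq:diff}
|\nabla_t^Ng(w)|\le t^NN!\sup_{|\zeta-w|\le2}|g(\zeta)|\le(Nt)^N\int_{|\zeta-w|\le3}|g(\zeta)|\,d^2\zeta .
\end{equation}

\begin{lemma}\label{lem:obs}
$\|F\|_*\le6^N\|F\|_\circ$ for all $F\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $F\neq0$, and let $\|F\|_1$ be its norm in $L^1(\R^K)$. For $x^0\in\R^K$, let $\Theta(x^0)$ be $\|F\|_1+\|F\|_\circ$ with the extra weight $e^{-|x-x^0|^2}$ inserted in every integral. Put
\[
F_0(z)=F(z)e^{-\sum_l(z_l-x^0_l)^2},\qquad U(z)=\int_{[0,1]^K}|F_0(z+v)|\,dv .
\]
On $\R^K$ we have $U\le\Theta(x^0)$. If $d_j(x)=0$, apply the sub-mean inequality on a unit disc in coordinate $j$. All points involved have real part $x'$ with $x_j'\ge M_j(x')+1$, so
\[
U(x+\ii te_j)\le e^{(2\kappa+1)(|t|+1)^2}\Theta(x^0)\le e^{6\kappa(1+t^2)}\Theta(x^0).
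\]
Therefore Lemma~\ref{lem:PL} applies to $\psi=(6\kappa)^{-1}\log\{U/\Theta(x^0)\}-1$.

If $\|u\|_\infty\le4$ and $x^0\in\Omega_u-[0,1]^K$, then $d_j(x^0)\le8$ whenever $u_j\ne0$. Hence
\[
\int_{[0,1]^K}|F(x^0+v+\ii u)|\,dv\le e^KU(x^0+\ii u)\le e^{CK^4}\Theta(x^0).
\]
Integrating over these $x^0$ yields
\begin{equation}\label{eq:pre}
\|F\|_*\le e^{CK^4}\pi^{K/2}(\|F\|_1+\|F\|_\circ)\le e^N(\|F\|_1+\|F\|_\circ).
\end{equation}

It remains to remove $\|F\|_1$. On $R_j$, take differences in coordinate $j$ and write
\[
F(x)=\nabla_{3h}^NF(x)-\sum_{l=1}^N(-1)^l\binom NlF(x+3lhe_j).
\]
Bound the first term by \eqref{eq:diff}, and the others by the sub-mean inequality on discs of radius $h$. This gives
\[
\|F\|_1\le CK(3/N)^N\|F\|_*+C2^Nh^{-1}\|F\|_\circ .
\]
Insert this in \eqref{eq:pre}. For large $C_0$ we have $CK(3e/N)^N\le1/2$, and the claim follows from $2e<6$.
\end{proof}

\begin{lemma}\label{lem:exact}
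There are complex Borel functions $g_j$ with $|g_j|\le e^{-N}$ such that $\E_\beta b(\hat y)=1$ for all $\beta$.
\end{lemma}

\begin{proof}
Let $\Delta(x_{-j})$ be the gap between the two largest entries of $x_{-j}$. Let $\mu_1$ be the measure $f(\Delta(x_{-j})+\ii u/2)\nu(u)\,du$ placed at the points $w=\ii u$. Let $\mu_0$ be Lebesgue measure on $[0,1]$ minus $\mu_1$. Since $|f|\le1$ on the strip $|\operatorname{Im}\zeta|\le1/\lambda$, both have total variation at most $2$. Both are supported in $|w|\le1$. With $\tilde F_j(w)=e^{a_jw^2/2}F(x_{-j},M_j+w)$, define
\begin{align*}
\Lambda_1F&=\sum_j\iint F(x_{-j},M_j+w)\,\mu_1(dw)\,dx_{-j},\\
\Lambda_2F&=\sum_j\iint e^{-a_jw^2/2}\,\nabla_h^N\tilde F_j(w)\,\mu_0(dw)\,dx_{-j}.
\end{align*}
By \eqref{eq:factor}, $\Lambda_rp_\beta=\E_\beta\{(D_r/J)(\hat y)\}$ for $r=1,2$. By \eqref{eq:diff}, $|\Lambda_2F|\le CKN^{-N}\|F\|_*$.

To bound $\Lambda_1$, split according to the runner-up $l$. Let $M$ be the maximum of the coordinates other than $j$ and $l$. Then $\Lambda_1F=\sum_{j\ne l}\int\nu(u)I_{jl}(u)\,du$, where
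\[
I_{jl}(u)=\int\!\!\int_M^\infty f(t-M+\ii u/2)\,F(z_j=t+\ii u,\ z_l=t,\ x_{-jl})\,dt\,dx_{-jl}.
\]
Since $\nu$ is odd, $\Lambda_1F=\sum_{j<l}\int\nu(u)\{I_{jl}(u)-I_{lj}(-u)\}\,du$. The two inner integrals in this difference are the integrals of
\[
\zeta\mapsto f(\zeta-M)\,F(z_j=\zeta+\ii u/2,\ z_l=\zeta-\ii u/2,\ x_{-jl})
\]
along the horizontal sides of the half-strip $\Re\zeta\ge M$, $|\operatorname{Im}\zeta|\le|u|/2$. By Cauchy's theorem, they differ by an integral along the vertical side. There $|f(\zeta-M)|\le e^{-N^2/2}$. The sub-mean inequality on unit discs in $z_j$ and $z_l$ now gives $|\Lambda_1F|\le CK^2e^{-N^2/2}\|F\|_*$.

By Lemma~\ref{lem:obs}, $|(\Lambda_1+\Lambda_2)F|\le e^{-N}\|F\|_\circ$ on $\mathcal F$. The norm $\|\cdot\|_\circ$ is an $L^1$ norm for a $\sigma$-finite measure. The Hahn--Banach theorem and $L^1$--$L^\infty$ duality give Borel functions with $|g_j|\le e^{-N}$ and
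\[
(\Lambda_1+\Lambda_2)F=\sum_j\int\!\!\int_{2h}^\infty\!\!\int_\R F(x_{-j},M_j+w+\ii u)\,g_j(x_{-j},w,u)e^{-2\kappa u^2}du\,dw\,dx_{-j}.
\]
For $F=p_\beta$, the left side is real, and the real part of the right side is $\E_\beta\{(D_3/J)(\hat y)\}$.
\end{proof}

\subsection{The shape of $b$}

We use the following elementary properties of the truncated normal law $q_y$. Its density is at most $C(1+y_+)$, and its variance is at most $1/a_j$. Its mean $\bar w=-J'/J$ is at most $C(1+y_-)$. For $y\le0$, $1/J\le Ce^{-cy^2}$. For $y,t\ge0$, $q_y(w+t)\le e^{-yt}q_y(w)$, and so $1-H(t,y)\le e^{-yt}$.

Define
\[
S(\xi)=3\int_0^1(1-v)^2\cos(v\xi)\,dv=\frac{6(\xi-\sin\xi)}{\xi^3},
\]
\[
b_0(y)=1-f(\Delta)\{1-S(y_+/T)\},\qquad \chi(y)=1-(1-e^{-hy_+})^N .
\]
On $[0,\infty)$ we have $0<S\le\min(1,12/\xi^2)$ and $|S'|\le1$. Also $S'\le0$ there. This is equivalent to $\xi-3\sin\xi/(2+\cos\xi)\ge0$, whose left side has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. Thus $b_0$ and $\chi$ are continuously differentiable and nonincreasing, and
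\[
\ell^{-1}\le b_0\le1,\qquad e^{-hy_+}\le\chi\le\min(1,Ne^{-hy_+}).
\]

\begin{lemma}\label{lem:shape}
For all $y$, $\ \tfrac12\chi b_0\le b\le(1+\epsilon)\chi b_0\ $ and $\ b'/b\le C/\{\ell(1+y_+)\}$.
\end{lemma}

\begin{proof}
For a function of $y$, write $[g]=|g(y)|+(1+y_+)|g'(y)|$. Then $[g_1g_2]\le[g_1][g_2]$. Put $b_1=1-D_1/J$. We first show that
\begin{equation}\label{eq:b1}
[b_1-b_0]\le C\lambda/T=C\ell^{-2}.
\end{equation}
For $y\le1$, this follows from $[D_1]+[1-b_0]\le C/T$ and $[1/J]\le C$. For $y\ge1$, put
\[
\omega(v)=(1-v)^3\big\{f(\Delta+\ii v/(2T))\,e^{a_jv^2/(2T^2)}-f(\Delta)\big\}.
\]
Then $\omega(0)=\omega(1)=\omega'(1)=0$. Cauchy's estimates for $f$ give $|\omega'|+|\omega''|\le C\lambda/T$ on $[0,1]$. Integration by parts gives
\[
yD_1=1-b_0+r,\qquad r(y)=\Re\int_0^1\omega'e^{-\ii vy/T}dv,\qquad yr'(y)=-\Re\int_0^1(v\omega')'e^{-\ii vy/T}dv .
\]
Hence $[r]\le C\lambda/T$. The identity $yJ=1-a_j\int_0^\infty wE_y(w)\,dw$ and the bound $yJ\ge c$ give $[1/(yJ)-1]\le C/y^2$. Finally, $[1-b_0]\le Cy/T$. These three bounds imply \eqref{eq:b1}. In particular $b_1>0$.

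Next, $\partial_yq_y(w)=(\bar w-w)q_y(w)$. Differentiating under the integral gives
\begin{equation}\label{eq:D3}
|D_3/J|+|(D_3/J)'|\le Ce^{-N}\int_{2h}^\infty(1+|w-\bar w|)q_y(w)\,dw\le Ce^{-N}e^{-2hy_+}.
\end{equation}
Hence $[D_3/J]\le CN^2e^{-N}\chi$. For $y\ge0$,
\[
b_1-D_2/J=\chi b_1+(1-\chi)\{1-H(1,y)\},
\]
where $[1-\chi]\le CNh(1+y)$ and $[1-H(1,y)]\le C(1+y)e^{-y}$. For $y\le0$ we have $\chi=1$, $[D_2]\le CNh\,e^{3|y|}$ and $[1/J]\le Ce^{-cy^2}$. In both cases $b=\chi b_1+R$ with $[R]\le C\chi/N$.

Together with \eqref{eq:b1}, this gives $|b-\chi b_0|\le C\ell^{-2}\chi$ and
\[
b'=\chi'b_1+\chi b_0'+\chi(b_1-b_0)'+R'\le C\ell^{-2}\chi/(1+y_+).
\]
Both claims follow because $b_0\ge1/\ell$.
\end{proof}

\subsection{Coverage and expected error}

\emph{Coverage.} Lemma~\ref{lem:shape} gives $0<\gamma b\le1-\epsilon^2$. For fixed $G>0$, the ratio $H(G,y)/b(y)$ tends to $0$ as $y\to-\infty$ and to $\infty$ as $y\to\infty$. If $W$ has density $q_y$, then
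\[
\partial_y\log H=(1-H)\{\E(W\mid W>G)-\E(W\mid W\le G)\}\ge\frac{1-H}{2\sup q_y}.
\]
At any solution of $H=\gamma b$, this is at least $c/(1+y_+)$, which exceeds $b'/b$. So the solution $y^*$ is unique and increases with $\gamma$. Moreover, $y\le y^*$ if and only if $H(G,y)\le\gamma b(y)$. By \eqref{eq:link}, conditional uniformity and Lemma~\ref{lem:exact},
\[
\PP_\beta(L_\gamma\le\beta_{\hs})=\PP_\beta\{H(G,\hat y)\le\gamma b(\hat y)\}=\gamma\,\E_\beta b(\hat y)=\gamma .
\]
The same holds with strict inequalities.

\emph{Small gaps.} Let $Z=1+\max_j|X_j-\beta_j|$, so that $\E Z^2\le C\log K$. For $r=1,2$ and $t>0$,
\begin{equation}\label{eq:gap}
\PP_\beta(X_{(r)}-X_{(r+1)}\le t)\le Ct\sqrt{\log K}.
\end{equation}
To see this, let $m_j$ be the $r$th largest entry of $Y_{-j}$. Given $Y_{-j}$ and the event $Y_j>m_j$, the excess $Y_j-m_j$ has a density $q_y$ with $\sigma_j^2y\le X_j-\beta_j$, as in \eqref{eq:factor} and \eqref{eq:link}. Hence $\PP(0<Y_j-m_j\le t)\le Ct\,\E(Z1\{Y_j>m_j\})$. Exactly $r$ indices satisfy $Y_j>m_j$, so summing over $j$ proves \eqref{eq:gap}.

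\emph{Expected error.} With $a=a_{\hs}$, we have $1-H(G,y^*)=\bar\Phi\{(y^*+aG)/\sqrt a\}/\bar\Phi(y^*/\sqrt a)$. This ratio is at least $\epsilon^2$, so $y^*+aG\le y^*_++C$. If $y^*\le0$, then $\Phi\{(y^*+aG)/\sqrt a\}\ge H(G,y^*)\ge\epsilon/2$, so $y^*+aG\ge-C$. Therefore
\[
|L_\gamma-\beta_{\hs}|\le C(Z+y^*_+).
\]
For $y>0$, the event $y^*\ge y$ implies $1-e^{-yG}\le\gamma b(y)$, and hence $G\le Cb(y)/y$. The conditional density of $G$ is at most $C(1+\hat y_+)$, and $1+\hat y_+\le Z$. Since $b\le2\chi\{S(y/T)+1-f(\Delta)\}$ for $y>0$,
\[
\E y^*_+\le1+C\,\E\Big\{Z\int_1^\infty\frac{b(y)}y\,dy\Big\}\le1+C\,\E\big[Z\{\log T+\ell(1-f(\Delta))\}\big].
\]
If $\Delta\ge3\ell^{-3}$, then $1-f(\Delta)\le\ell^{-1}+N^{-1}$. By \eqref{eq:gap}, the opposite event has probability at most $C\ell^{-5/2}$. So $\E\{1-f(\Delta)\}^2\le C\ell^{-2}$, and the Cauchy--Schwarz inequality gives $\E y^*_+\le C\sqrt{\log K}\log\ell$. With $C_0$ now fixed, $\log\ell\le C\log\log K$. \qed

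\section{Proof of Theorem~\ref{thm:lower}}

Auxiliary symbols are redefined in this section. Constants depend only on $\gamma$, and $K$ is large. Put $\ell=\log K$ and $a(x,t)=\PP(t\in\mathcal C\mid X=x)$.

We integrate \eqref{eq:sharp} against a signed prior that isolates the following configuration. Two subgroups have a very negative effect $t$ but are nearly tied for first place, and the others look like pure noise. This will force $\mathcal C$ to contain $t$ at such near ties. The prior need not have finite total variation, so we first justify the integration.

\subsection{An identity for signed priors}

If $F(z)=\int e^{\theta z}\mu(d\theta)$ for a complex measure $\mu$ on $\R$ with all exponential moments, put
\[
\|F\|_x=\int e^{\theta x}|\mu|(d\theta),\qquad x\in\R .
\]
This norm is submultiplicative and dominates $|F(x)|$. By Fourier inversion, an entire function with Gaussian decay on every vertical strip has such a representation. For such a function, Cauchy--Schwarz and Plancherel give
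\begin{equation}\label{eq:wiener}
\|F\|_x\le\|F(x+\ii\,\cdot)\|_{L^2}+\|F'(x+\ii\,\cdot)\|_{L^2}.
\end{equation}
We call $F$ an \emph{exponential polynomial} if $\mu$ has finite support.

\begin{lemma}\label{lem:W}
Let $n=\lceil K^{1/20}\rceil$ and $\epsilon=K^{-1/2}$. There is an entire function $W$ with the following properties.
\begin{enumerate}
\item[(i)] $0\le W(x)\le e^{\epsilon x^2}$ on $\R$, and $W(x)\le e^{\epsilon x^2-cn}$ for $x\le-1$.
\item[(ii)] $\|W-e^{\epsilon z^2}\|_x\le Cn^{-1}e^{\epsilon x^2}$ for $x\ge2$, and $\|W\|_x\le\exp\{CK^{4/5}(1+x^2)\}$ for $x\le2$.
\item[(iii)] Let $F_j=\int e^{\theta z}\mu_j(d\theta)$ be $W$ times an exponential polynomial for at most $K/2$ indices $j$, and let $F_j=1$ for the rest. If \eqref{eq:sharp} holds, then
\begin{equation}\label{eq:id}
\sum_j\int_{R_j}\Big[\int\{a(x,\theta)-\gamma\}e^{\theta x_j}\mu_j(d\theta)\Big]\prod_{l\ne j}F_l(x_l)\prod_l\varphi(x_l)\,dx=0 .
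\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The Mills ratio $\mathcal M(\zeta)=\int_0^\infty e^{-\zeta\xi-\xi^2/2}d\xi$ has modulus at most $C/(1+|\zeta|)$ for $\Re\zeta\ge0$. It satisfies $\mathcal M(\zeta)+\mathcal M(-\zeta)=\sqrt{2\pi}e^{\zeta^2/2}$. Hence, for $z=x+\ii u$,
\[
|\mathcal M(e^{\pm\ii\pi/4}z)|\le C/(1+|z|)+\sqrt{2\pi}\,e^{\mp xu}\,1\{x<\pm u\}.
\]
The product $\Pi(z)=\mathcal M(e^{\ii\pi/4}z)\mathcal M(e^{-\ii\pi/4}z)$ is nonnegative and bounded on $\R$, and tends to $2\pi$ at $-\infty$. Put $V=1-\Pi/\sup_\R\Pi$. Then $0\le V\le1$ on $\R$ and $V(-\infty)<1$. Moreover,
\[
|V(z)|\le Ce^{2x_-|u|}\ \text{ for all }z,\qquad |V(z)-1|\le C|z|^{-2}\ \text{ for }x\ge1 .
\]
Define $W_\omega(z)=e^{\epsilon z^2}V(\omega nz)^n$ and $W=W_1$. Part (i) is immediate. For $x\ge1$ we have $|V(nz)^n-1|\le C/(n|z|^2)$. The first half of (ii) follows by Cauchy's estimate and \eqref{eq:wiener}.

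Let $\mathcal O=\{\omega:0<|\omega|<2,\ |\arg\omega|<\epsilon/(32n^3)\}$. Rotating $z$ by an angle $\vartheta$ changes $x_-|u|$ by at most $2|\vartheta||z|^2$. So for $\omega\in\mathcal O$,
\begin{equation}\label{eq:Wgrowth}
|W_\omega(x+\ii u)|\le C^n\exp\big(\tfrac32\epsilon x^2-\tfrac12\epsilon u^2+2n^3|\omega|^2x_-|u|\big).
\end{equation}
The last term in the exponent is at most $\epsilon u^2/4+4n^6|\omega|^4x_-^2/\epsilon$. Cauchy's estimate and \eqref{eq:wiener} therefore give
\begin{equation}\label{eq:Wnorm}
\|W_\omega\|_x\le C^n\epsilon^{-1}\exp\{3\epsilon x^2+CK^{4/5}|\omega|^4(1+x_-^2)\}.
\end{equation}
This proves the second half of (ii).

For (iii), let $I(\omega)$ be the left side of \eqref{eq:id} with $W_\omega$ in place of $W$. By \eqref{eq:Wgrowth}, each $\int|F_l|\varphi$ is bounded uniformly on $\mathcal O$. The $j$th term is therefore bounded absolutely by a constant, independent of $\omega$, times
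\[
\int\|F_j\|_x\,\varphi(x)\,\Phi(x)^{K/2-1}dx .
\]
Since $\Phi(x)\le e^{-c(1+x^2)}$ for $x\le2$, \eqref{eq:Wnorm} bounds this integral uniformly on $\mathcal O$. Each $\mu_j$ that depends on $\omega$ has density $(2\pi)^{-1}\int F_j(\ii u)e^{-\ii\theta u}du$, which is holomorphic in $\omega$. Cauchy's formula and Fubini's theorem now show that $I$ is holomorphic on $\mathcal O$.

For small $|\omega|$, \eqref{eq:Wnorm} gives $\int e^{\theta^2/2}|\mu_j|(d\theta)=\int\|F_j\|_x\varphi(x)\,dx<\infty$. Integrating \eqref{eq:sharp} against the finite complex measure $\prod_je^{\beta_j^2/2}\mu_j(d\beta_j)$ gives $I(\omega)=0$. As $\mathcal O$ is connected, $I(1)=0$.
\end{proof}

\subsection{Choice of the prior}

Define $m$ by $\bar\Phi(m)=\gamma/(8K)$. Then $m\sim\sqrt{2\ell}$ and $\varphi(m)\asymp m/K$. Fix
\[
t\in[-\ell^{2/3},-\ell^{3/5}],\qquad T\in[m,m+1/m],\qquad \tau=T-t\in[\,|t|,2|t|\,].
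\]
All $o(1)$ terms below are uniform in $t$, $T$ and $\mathcal C$. Put $\lambda=\ell^{7/10}$, $\nu=\ell^{3/10}$, $q=\lambda/\nu=\ell^{2/5}$, and
\[
r=\lfloor e^\lambda20^{-q}\rfloor,\qquad A=\lceil e^\lambda90^q\rceil,\qquad k=\lceil2000^q\rceil,\qquad N=\lceil re^{\nu T}\rceil .
\]
These four integers are $K^{o(1)}$. Also $\log r\sim\lambda$, $k=o(r)$, $qA=o(kr)$, and $m\ll\tau\ll\lambda$.

We regard $w=T-x$ and $v=e^{\nu(w-1)}$ as functions of a scalar $x$, so that $e^{\lambda w}=e^\lambda v^q$. Define the exponential polynomials
\[
P=(1-e^{\lambda w}/A)^A,\qquad B(v)=\sum_{l<r}\binom Nl(rv/N)^l(1-rv/N)^{N-l}.
\]
Expanding the power gives $\|P-1\|_x\le\exp(e^{\lambda w})-1$, and
\begin{equation}\label{eq:P}
0\le P\le\exp(-e^{\lambda w})\ \ (v\le90),\qquad \|P\|_x\le\{1+(v/90)^q\}^A\le e^{qAv}\ \ (v\ge3).
\end{equation}
When $rv\le N$, which holds for $x\ge-1$, $B(v)$ is a binomial probability. It then lies in $[0,1]$, and Chernoff's bound gives $B(v)\le2^re^{-rv/2}$. For all $v>0$, the identity $1-B(v)=r\binom Nr\int_0^{rv/N}\xi^{r-1}(1-\xi)^{N-r}d\xi$ gives $\|B-1\|_x\le(rv)^re^{rv}/r!$. Consequently,
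\begin{equation}\label{eq:B}
B(v)\le e^{-rv/4}\ \ (3\le v\le N/r),\qquad \|B-1\|_x\le e^{-r}\ \ (v\le\tfrac1{10}),\qquad \|B\|_x\le e^{2rv}.
\end{equation}

Choose a set $\mathcal H\subset\{3,\dots,K\}$ of size $k$. Apply \eqref{eq:id} with
\[
F_1=F_2=c_1e^{tx}\,P\,B(v/30)^k\,W,\qquad F_j=F_{\mathcal H}:=B(v)W/Z\quad(j\in\mathcal H),
\]
and $F_j=1$ otherwise. Here $c_1$ is defined by $c_1e^{tx}\varphi(x)=\tau e^{\tau w-w^2/2}$, and $Z=\int|BW|\varphi$. The factor $P$ confines the first two coordinates to $[T,\infty)$. The remaining factors offset the growth of $P$ further down. Write
\[
f_j=\varphi F_j,\qquad \bar f_j(x)=\varphi(x)\|F_j\|_x,\qquad Q_j(x)=\int_{-\infty}^x|f_j| .
\]

For $w\le1/2$ we have $v\le1/10$ and $BW\ge1/2$. Thus $Z\ge\bar\Phi(T-1/2)/2$, which gives
\begin{equation}\label{eq:Z}
KZ\ge e^{cm},\qquad k^2=o(KZ).
\end{equation}
Each exponential polynomial multiplying $W$ has norm at most $\exp\{K^{o(1)}(1+|x|)\}$. By Lemma~\ref{lem:W}(i), $Q_1(-1)+Q_{\mathcal H}(-1)\le e^{-cn}$. This is negligible against any quantity of the form $\exp(-K^{o(1)})$. So \eqref{eq:B} and \eqref{eq:Z} yield
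\begin{equation}\label{eq:QH}
Q_{\mathcal H}(x)\le e^{-rv/5}\qquad(x\ge-1,\ v\ge3).
\end{equation}
On $\{x\ge-1,\ v\ge90\}$ we have $|f_1|\le2\tau\exp(\tau w+qAv-krv/120)$, whose integral there is at most $e^{-kr/2}$. On $\{w\ge0,\ v\le90\}$ we have $|f_1|\le2\tau\exp(\tau w-e^{\lambda w})$. Integrating, and using $A=o(kr)$, gives
\begin{equation}\label{eq:Q1}
Q_1(x)\le\frac{C\tau}{\lambda}\exp\{(\tau-\lambda)w-e^{\lambda w}\}\qquad(w\ge0,\ v\le3).
\end{equation}

We next compare $f_1$ and $f_{\mathcal H}$ with probability densities. Let $f_0(x)=\tau e^{-\tau(x-T)}1\{x\ge T\}$. For $x\ge T$, Lemma~\ref{lem:W}(ii) and the bounds on $P-1$ and $B-1$ give
\[
\varphi(x)\,\|F_1-c_1e^{tz+\epsilon z^2}\|_x\le f_0(x)\{Ce^{\lambda w}+o(1)\}.
\]
The right side integrates to $o(1)$. The function $e^{tz+\epsilon z^2}$ is represented by the law $N(t,2\epsilon)$, and multiplying that law by $e^{\theta x}$ gives $e^{tx+\epsilon x^2}N(t+2\epsilon x,2\epsilon)$. Since $\epsilon T^2\to0$ and $\tau\to\infty$,
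\begin{equation}\label{eq:joint}
\big\|1\{x\ge T\}\varphi(x)e^{\theta x}\mu_1(d\theta)\,dx-f_0(x)\,dx\otimes N(t,2\epsilon)\big\|_{\rm TV}=o(1).
\end{equation}
Together with $Q_1(T)=o(1)$, this gives $\|f_1-f_0\|_{L^1}=o(1)$.

On $[2,\ell]$ we have $0\le f_{\mathcal H}\le2\varphi/Z$. The mass of $|f_{\mathcal H}|$ outside this interval is $o(1/k)$, by \eqref{eq:QH} and the normal tail bound. Let $g_0$ be the restriction of $f_{\mathcal H}$ to $[2,\ell]$, normalized to be a probability density. Then
\begin{equation}\label{eq:g0}
\|f_{\mathcal H}-g_0\|_{L^1}=o(1/k),\qquad g_0\le4\varphi/Z .
\end{equation}

\subsection{Negligible terms}

The part of \eqref{eq:id} in which $j$ wins with $x_j\in I$ has absolute value at most $\int_I\bar f_j\prod_{l\ne j}Q_l\,dx$. Here $Q_1=Q_2\le2$, and every other $Q_l$ is at most $1$. Each of the following parts is $o(1)$, after summing over the indicated $j$.

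\begin{enumerate}
\item[(a)] \emph{$j\in\{1,2\}\cup\mathcal H$ and $x\le2$.} Here $\bar f_j\le\exp\{CK^{4/5}(1+x^2)\}$. The coordinates with $F_l=1$ contribute a factor at most $\Phi(x)^{K/2}\le\exp\{-cK(1+x^2)\}$.

\item[(b)] \emph{$j\in\{1,2\}\cup\mathcal H$, $x\ge2$ and $v\ge3$.} By \eqref{eq:P} and \eqref{eq:B}, $\bar f_1\le2\tau\exp(\tau w+qAv+krv/15)$ and $\bar f_{\mathcal H}\le2Ke^{2rv}$. Both are at most $e^{krv/10}$. By \eqref{eq:QH}, $Q_{\mathcal H}^{k-1}\le e^{-(k-1)rv/5}$.

\item[(c)] \emph{$j\in\mathcal H$ and $1/10\le v\le3$.} Here $\bar f_j\le2Ke^{6r}$. By \eqref{eq:Q1}, $Q_1\le\exp(-e^\lambda10^{-q})\le\exp(-2^qr)$.

\item[(d)] \emph{$j\in\mathcal H$ and $v\le1/10$.} Here $\bar f_j\le2\varphi(x)e^{\epsilon x^2}/Z$. The range $w\le1/m$ contributes at most $Ck/(KZ)$ in total. On $w\ge1/m$, we have $Q_1\le\exp(-e^{\lambda/m})=o\{1/(kK)\}$.

\item[(e)] \emph{$j\in\{1,2\}$, $w\ge0$ and $v\le3$.} Here $\|B(v/30)\|_x^k\le2$, so $\bar f_j\le C\tau\exp(\tau w+e^{\lambda w})$. The double exponential cancels against the one in \eqref{eq:Q1} for the other member of the pair. What remains is at most $C\tau^2\lambda^{-1}\int_0^\infty e^{(2\tau-\lambda)w}dw\le C\tau^2/\lambda^2$.
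\end{enumerate}

\subsection{Completion of the proof}

Let $\mathbb Q_{\mathcal H}$ be the product law with density $f_0$ in coordinates $1$ and $2$, $g_0$ in the coordinates of $\mathcal H$, and $\varphi$ elsewhere. Let $\bar a(x,t)$ be the average of $a(x,\theta)$ over $\theta\sim N(t,2\epsilon)$.

Two parts of \eqref{eq:id} remain. In the first, a coordinate with $F_j=1$ wins. Under $\mathbb Q_{\mathcal H}$ such a winner must exceed $m$, so this part has absolute value at most $K\bar\Phi(m)+o(1)=\gamma/8+o(1)$. In the second, coordinate $1$ or $2$ wins with a value above $T$. Evaluating it by \eqref{eq:joint} and \eqref{eq:g0}, we conclude that
\begin{equation}\label{eq:key}
\big|\E_{\mathbb Q_{\mathcal H}}[\{\bar a(X,t)-\gamma\}1\{\hs\le2\}]\big|\le\gamma/8+o(1).
\end{equation}

Average \eqref{eq:key} over a uniformly chosen $\mathcal H$. Let $\mathbb Q_T$ be the product law with density $f_0$ in coordinates $1$ and $2$ and $\varphi$ in all others. With $\mathcal H'$ an independent copy of $\mathcal H$, the likelihood ratio of the mixture to $\mathbb Q_T$ has second moment
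\[
\E\Big(\int g_0^2/\varphi\Big)^{|\mathcal H\cap\mathcal H'|}\le\Big\{1+\frac{4k}{(K-2)Z}\Big\}^k=1+o(1).
\]
Here we used \eqref{eq:g0}, \eqref{eq:Z} and $\PP(S\subset\mathcal H')\le\{k/(K-2)\}^{|S|}$. So \eqref{eq:key} also holds under $\mathbb Q_T$.

Consider the event
\[
\mathcal E_{12}=\Big\{X_1,X_2\in[m,m+2/m],\ \max_{j\ge3}X_j<m\Big\}.
\]
It implies $\hs\le2$. Since $\tau\gg m$, its $\mathbb Q_T$-probability is at least $1-\gamma/8-o(1)$. Hence
\[
\E_{\mathbb Q_T}\{\bar a(X,t)1_{\mathcal E_{12}}\}\ge\gamma(1-\gamma/8)-\gamma/4-o(1)\ge\gamma/2 .
\]

Keep $t$ fixed and average over $T$ uniform on $[m,m+1/m]$. The averaged density of $(X_1,X_2)$ is at most
\[
m\int_{-\infty}^{\min(x_1,x_2)}4t^2e^{-|t|(x_1+x_2-2T)}\,dT\le2m|t| .
\]
On $\mathcal E_{12}$, the density of $(X_1,X_2)$ under $\beta=0$ is at least $c(m/K)^2$. Therefore
\[
\E_0\{\bar a(X,t)1_{\mathcal E_{12}}\}\ge\frac{cm}{K^2|t|}.
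\]
The argument applies to every pair of coordinates, and the $\binom K2$ resulting events are disjoint. Thus $\E_0\bar a(X,t)\ge cm/|t|$ for all $t\in[-\ell^{2/3},-\ell^{3/5}]$. For these $t$, the law $N(t,2\epsilon)$ puts mass at most $1/K$ on $[0,\infty)$. Fubini's theorem finally gives
\[
\E_0|\mathcal C\cap(-\infty,0)|\ge\int_{-\ell^{2/3}}^{-\ell^{3/5}}\E_0\bar a(X,t)\,dt-o(1)\ge c\,m\log\ell .
\]
Since $m\log\ell\asymp r_K$, this proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:obs}}

We may assume $K\delta\le1$. Put $X=\sqrt n\beta+\xi$ and $\tilde X=\sqrt n\hat b+\sqrt\delta\zeta$. Condition on $(\hat b,\xi,\hat\Sigma)$. On the event in the hypothesis, the laws of $\tilde X$ and $X+\sqrt\delta\zeta$ differ by at most $\sqrt{K\delta}$ in total variation.

Given $\hat\Sigma$ alone, $X+\sqrt\delta\zeta$ has law $N(\sqrt n\beta,\Sigma+\delta I)$. When $\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\delta$, the matrices $\Sigma+\delta I$ and $\hat\Sigma$ differ by at most $2K\delta$ in Frobenius norm. Their eigenvalues are at least one. By Pinsker's inequality, this law is then within $CK\delta$ of $N(\sqrt n\beta,\hat\Sigma)$. So $(\tilde X,\hat\Sigma)$ is within $C\eta$ in total variation of a pair to which Theorem~\ref{thm:upper} applies conditionally on $\hat\Sigma$.

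It remains to compare the winners. On the event in the hypothesis, $\tilde X$ and $\hat b$ have the same winner unless $X_{(1)}-X_{(2)}\le2\delta+2\sqrt\delta\|\zeta\|_\infty$. By \eqref{eq:gap}, this has probability at most $C\sqrt\delta\log K\le C\eta$. Both claims now follow from Theorem~\ref{thm:upper} and Markov's inequality. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139, 305--358.
\item Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Dolecki, S. and Russell, D. L. (1977). A general theory of observation and control. \emph{SIAM Journal on Control and Optimization} 15, 185--220.
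\item Fuentes, C., Casella, G. and Wells, M. T. (2018). Confidence intervals for the means of the selected populations. \emph{Electronic Journal of Statistics} 12, 58--79.
\item Guo, X. and He, X. (2021). Inference on selected subgroups in clinical trials. \emph{Journal of the American Statistical Association} 116, 1498--1506.
\item Guo, X., Wei, L., Wu, C. and Wang, J. (2021). Sharp inference on selected subgroups in observational studies. arXiv:2102.11338.
\item Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{Journal of the London Mathematical Society} 8, 227--231.
\item Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
\item Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.
\item Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association} 116, 845--857.
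\item Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.
\item Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Shi, K. and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.
\item Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.
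\end{list}

\end{document}
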